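# Beyond Spectral Gaps: Optimal Error Bounds for Evolving Fourier Transforms on Temporal Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how accurately a transform that acts first on vertices and then on time can reproduce the spectral decomposition of a temporal graph. Bastos et al. (2024) bound the distance between their Evolving Graph Fourier Transform (*EFT*) and the exact eigenbasis of the joint Laplacian. Their bound grows polynomially with the numbers $N$ of nodes and $T$ of snapshots, and it requires two eigenvalue gaps. We measure the distance at a frequency resolution $b$, which recovers their comparison when $b$ is the joint gap. For *EFT* itself we prove an operator-norm bound with no factor of $N$. We then construct a transform of the same two-stage form with error $O\big(\delta/(b(b+g+1/T))\big)$, where $\delta$ is the change of the graph per step and $g\ge0$ is the eigenvalue gap of the snapshots. In particular, error $O(\delta/b^2)$ is attainable for all $N$ and $T$, with no gap assumption and at the asymptotic cost of *EFT*. A matching lower bound shows that the rate is optimal in all four parameters.

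## 1 Introduction

Signals on communication, transaction and sensor networks often live on a graph whose edges change with time. A natural notion of frequency for them comes from the joint Laplacian, which links each node to its own copies in the neighboring snapshots. Its exact eigenbasis $\Psi_{AD}$ costs $O((NT)^3)$ operations to compute.

Bastos et al. (2024) proposed a cheaper substitute, the *EFT* $\Psi_D$. It applies the graph Fourier transform of each snapshot and then the discrete Fourier transform (DFT) in time. Let $g$ and $\gamma$ be the smallest eigenvalue gaps of the snapshots and of the joint Laplacian. Their Theorem 1, stated in continuous time, bounds the error by $O(N^{3/2}T(1/g+1/\gamma))\max\|\dot L\|$, where $\dot L$ is the rate of change of the snapshot Laplacian. For $T$ snapshots, the setting of this paper, their appendix gives

$$
\|\Psi_D-\Psi_{AD}\|_F\le O\left(\frac{(NT)^{3/2}}{g}+\frac{N^{3/2}T^3}{\gamma}\right)\max\|\dot L\|. \tag{1}
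$$

This guarantee weakens on large graphs and long sequences. It is infinite when an eigenvalue repeats, as happens for any disconnected snapshot. We ask which of these dependences are necessary. To answer, we compare a transform with bases whose vectors are exactly band-limited to frequency intervals shorter than $b$. For $b\le\gamma$, these are precisely the eigenbases.

Our contributions are the following.

- **A stronger bound for *EFT* (Theorem 1).** It improves the two terms of (1) by factors $N$ and $NT^{3/2}$, and it allows repeated joint eigenvalues.
- **A transform that needs no gaps (Theorem 2).** Its error is $O\big(\delta/(b(b+g+1/T))\big)$ with an absolute constant. *EFT* itself does not satisfy this bound.
- **Optimality (Theorem 3).** No vertex-then-time transform has a better worst-case rate.

## 2 Related Work

**Spectral Transforms for Temporal Graphs:** The joint Fourier transform (Loukas & Foucard, 2016) is exact when the graph is fixed. Kuncheva & Kounchev (2023) treat a slowly changing network as a perturbation of a fixed one, and they note the double eigenvalues behind our Remark 1(a). Froyland et al. (2024) and Blašković et al. (2026) use leading eigenvectors of space-time operators for clustering. The closest result to ours is (1), and we know of no later sharpening of it.

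**Perturbation of Spectral Subspaces:** Davis & Kahan (1970) control a subspace that is separated by a gap. Our Fourier averaging follows Bhatia et al. (1983) and Hastings (2009). Rounding interlaced spectral projections, and joining unitaries by almost commuting paths, are ideas from Bratteli et al. (1998). Dor-On et al. (2025) make them quantitative for pairs of unitaries. We need Hermitian versions with exact band limits and linear, dimension-free estimates, and we prove these in full. The splitting of a banded unitary into two block-diagonal factors is known (Strang, 2010; Gross et al., 2012).

**Temporal Bases:** Lemma 4 uses the local cosine bases of Malvar (1990) and Coifman & Meyer (1991), analyzed in the manner of Berg's gradual exchange (Berg, 1975). When $g$ is large we use the adiabatic decoupling of modes (see Teufel, 2003).

## 3 Preliminaries

**Temporal Graph:** Let $N\ge2$ and $T\ge3$. The snapshots are real symmetric $N\times N$ matrices $L_t$, $t\in\mathbb Z_T$, such as combinatorial or normalized Laplacians. Write $L_t=V_t\Lambda_tV_t^\top$ with eigenvalues $\lambda_1(t)\le\dots\le\lambda_N(t)$. Signs are chosen so that $V_t^\top V_{t+1}$ has nonnegative diagonal for $0\le t\le T-2$. Set

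$$
g=\min_{t,l}\big(\lambda_{l+1}(t)-\lambda_l(t)\big),\qquad
\delta_0=\max_{0\le t\le T-2}\|L_{t+1}-L_t\|,\qquad
\delta=\max_{t\in\mathbb Z_T}\|L_{t+1}-L_t\|.
$$

Thus $\delta$ also counts the step that closes the time ring. We assume $\delta>0$, since the static case is exact.

**Joint Laplacian:** Let $L_T$ be the Laplacian of the $T$-cycle. Its eigenvectors are $f_k(t)=T^{-1/2}e^{2\pi\mathrm ikt/T}$, with eigenvalues $\mu_k=2-2\cos(2\pi k/T)$. The joint Laplacian is

$$
L_J=K+\mathcal L,\qquad K=L_T\otimes I_N,\qquad \mathcal L=\operatorname{diag}(L_0,\dots,L_{T-1}).
$$

We write $\gamma$ for the least distance between its distinct eigenvalues.

**Two-Stage Transform:** Given unitary $N\times N$ matrices $U_t$ and unitary $T\times T$ matrices $Q_l$, define

$$
(\Psi x)_{k,l}=\sum_t (Q_l)_{kt}\,(U_t^*x_t)_l .
$$

*EFT* is the case in which $U_t=V_t$ and every $Q_l$ is the unitary DFT $\Psi_T$. The *atoms* of a unitary transform $\Psi$ are the columns of $\Psi^*$.

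**Resolution:** A unitary $\Phi$ is *exact at resolution $b$* if each of its atoms lies in a spectral subspace of $L_J$ for an interval of length less than $b$. Put

$$
d_b(\Psi)=\inf\{\|\Psi-\Phi\|:\Phi\text{ is exact at resolution }b\}\le2.
$$

For $b\le\gamma$, this is $\|\Psi-\Psi_{AD}\|$ for the best-aligned eigenbasis. Appendix C shows that $d_b$ controls the error of spectral filtering.

**Common Notations:** $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 4 Theoretical Framework: A Band-Limiting Perspective

An eigenvector can turn arbitrarily fast when two eigenvalues approach each other. We show that an entire basis can still move slowly if each vector may occupy a short frequency interval.

Let $A,H$ be Hermitian. Call $X$ *$\beta$-banded from $A$ to $H$* if $y^*Xx=0$ whenever $Ax=ax$, $Hy=\nu y$ and $|\nu-a|>\beta$. Widths add under composition, and taking adjoints reverses the direction. Our first result makes a banded matrix unitary while keeping it banded.

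**Lemma 1 (Rounding).** *There is an absolute $\eta_0>0$ with the following property. Fix $A$ and $\beta>0$. To each pair $(H,X)$ with $X$ $\beta$-banded from $A$ to $H$ and $\|X-I\|\le\eta_0$, one can assign a unitary $Z(H,X)$ that is $12\beta$-banded from $A$ to $H$, so that*

$$
\|Z(H,X)-I\|\le C\|X-I\|,\qquad
\|Z(H,X)-Z(H',X')\|\le C\|X-X'\|+\frac C\beta\|H-H'\|.
$$

*It is real if $A,H,X$ are real.*

Banded matrices are obtained by averaging. Fix a smooth, even, real function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. Let $w_\beta$ be the Schwartz function with $\int w_\beta(s)e^{\mathrm is\xi}ds=\chi(\xi/\beta)$, and set

$$
X_\beta(H,A)=\int w_\beta(s)\,e^{\mathrm isH}e^{-\mathrm isA}\,ds .
$$

**Lemma 2 (Transport without a gap).**

*(a) There is an absolute $c_0\in(0,1]$ such that, for $\|H-A\|\le c_0\beta$, there are unitaries $Z_\beta(H,A)$ that are $24\beta$-banded from $A$ to $H$ and satisfy*

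$$
Z_\beta(A,A)=I,\qquad \|Z_\beta(H,A)-Z_\beta(H',A)\|\le C\|H-H'\|/\beta .
$$

*They are real if $A,H$ are real.*

*(b) If the atoms of a unitary $\Psi$ are eigenvectors of a Hermitian matrix $A$, then*

$$
d_b(\Psi)\le C\|X_{b/50}(L_J,A)-I\|\qquad\text{and}\qquad d_b(\Psi)\le C\|L_J-A\|/b .
$$

Repeated transport would widen the band at each use. The next lemma avoids this accumulation by returning to an exact eigenbasis at regular intervals.

**Lemma 3 (Slow vertex bases).** *For every $\beta>0$ there are unitaries $U_t$, each $125\beta$-banded from $\Lambda_t$ to $L_t$, such that $\|U_{t+1}-U_t\|\le C\delta/\beta$ for all $t\in\mathbb Z_T$.*

## 5 Constructing an Optimal Evolving Transform

We first apply the framework to the unmodified *EFT*.

**Theorem 1.** *If $g>0$, then for every $b>0$,*

$$
d_b(\Psi_D)\le C\,T\delta_0\left(\frac1g+\frac1b\right).
$$

*In particular, $L_J$ has an eigenbasis $\Psi_{AD}$ with*

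$$
\frac{\|\Psi_D-\Psi_{AD}\|_F}{\sqrt{NT}}\le\|\Psi_D-\Psi_{AD}\|\le C\,T\delta_0\left(\frac1g+\frac1\gamma\right).
$$

This is the stated improvement of (1). Two obstructions limit what any analysis of *EFT* can give.

**Remark 1.**

*(a) If $L_J$ has simple spectrum, then $\|\Psi_D-\Psi_{AD}\|\ge(2-\sqrt2)^{1/2}$ for every eigenbasis $\Psi_{AD}$.*

*(b) For every even $T\ge4$ and every $\delta>0$, there is a two-node temporal graph with $g=1$ and change $\delta$ per step such that, for all $b>0$,*

$$
d_b(\Psi_D)\ge\frac12-\frac{\pi b}{T\delta}-\frac{8\pi^2}{T^2\delta}.
$$

By part (a), neither (1) nor Theorem 1 with $b=\gamma$ can be small when the joint spectrum is simple. The reason is that evolution splits the temporal frequencies $\pm k$. A larger $b$ repairs this. Suppose the distinct eigenvalues of the static operator $K+I_T\otimes L_0$ are at least $\gamma_0$ apart, and $T\delta_0\le\gamma_0/4$. Then $b=\gamma_0/2$ allows mixing only among eigenvalues that split from the same static eigenvalue, and the bound of Theorem 1 tends to zero with $\delta_0$.

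Part (b) shows that a bound uniform in $T$ requires a different transform. We replace $V_t$ by the bases of Lemma 3, and the DFT by a basis that is local in time.

**Lemma 4 (Local temporal basis).** *For every integer $m\ge1$ there are a unitary $Q$ and a Hermitian $L_T'$ with $\|L_T-L_T'\|\le C/m$, such that each atom $q_k$ of $Q$ is an eigenvector of $L_T'$ supported within cyclic distance $3m$ of some time $\tau_k$. Applying $Q$ takes $O(T\log T)$ operations.*

**Theorem 2.** *For every temporal graph and every $0<b\le1$, there is a two-stage transform $\Psi$ with*

$$
\boxed{\,d_b(\Psi)\le \frac{C\,\delta}{b\,(b+g+1/T)}\,} \tag{2}
$$

*where $g=0$ is allowed. Moreover, the bound with $g$ replaced by $0$ is attained by a transform $(Q\otimes I_N)\operatorname{diag}(U_t^*)$ in which $Q$ can be applied in $O(T\log T)$ operations.*

### 5.1 Implementation Details

The construction depends on which of $1/T$, $g$ and $b$ is largest.

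**Short Sequences:** Use the single vertex basis $V_0$ and the DFT.

**Separated Modes:** Use the bases $V_t$. For mode $l$, let $Q_l$ diagonalize a periodic tridiagonal matrix with diagonal $2+\lambda_l(t)$.

**Long Sequences with Small Gaps:** Use Lemma 3 with $\beta$ proportional to $b$, and Lemma 4 with $m=\lfloor\beta/\delta\rfloor$.

In the first and third cases, each snapshot needs a bounded number of $N\times N$ eigendecompositions and products. Counting these as $O(N^3)$, the total cost is $O(N^3T+NT\log T)$, as for *EFT*. In the second case, a direct implementation adds $O(NT^3)$ operations for setup and $O(NT^2)$ per signal.

## 6 Results and Discussion

**Optimality:** The rate (2) cannot be improved, even on three nodes.

**Theorem 3.** *There are absolute constants $c,c_1>0$ with the following property. Let $T\ge3$, $\delta>0$, $0\le g\le1$ and $0<b\le c_1$. There is a sequence of Laplacians of positively weighted triangles, with cyclic change at most $\delta$ per step and gap at least $g$, on which every two-stage transform satisfies*

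$$
d_b(\Psi)\ge c\min\left\{1,\frac{\delta}{b\,(b+g+1/T)}\right\}.
$$

In this parameter range, Theorems 2 and 3 give

$$
\sup_{N,\{L_t\}}\ \inf_{\Psi\text{ two-stage}}d_b(\Psi)=\Theta\left(\min\left\{1,\frac{\delta}{b\,(b+g+1/T)}\right\}\right),
$$

where the supremum is over sequences with change at most $\delta$ and gap at least $g$. Theorem 3 also shows that the bound on $d_b$ in Theorem 1 has the right order when $b\le g\le1/T$ and $b\le c_1$, until it reaches the trivial bound.

**Refining the time grid:** Sample a closed $1$-Lipschitz path of Laplacians on $[0,1]$ at $T$ equally spaced times. Then $\delta\le1/T$, so Theorem 2 gives error $O(1/(Tb^2))$, whatever the graph size or the eigenvalue crossings. On the example of Remark 1(b), the error of *EFT* stays above $1/2-\pi b-o(1)$.

**Pseudospectrum:** Lemma 2 of Bastos et al. (2024) places the *EFT* frequencies in an $\epsilon$-pseudospectrum of $L_J$, and the $\epsilon$ in its proof grows like $T^2$. Our construction gives $\epsilon=O(\sqrt\delta)$ uniformly in $N$ and $T$ (Property 2).

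## 7 Conclusion

We have sharpened the error bound for *EFT* and found the optimal worst-case error of two-stage transforms. At a fixed resolution, the optimal error is $O(\delta)$ regardless of graph size, sequence length and eigenvalue gaps.

The results concern undirected graphs. We have not optimized the constants or run experiments. Theorem 2 counts the change from the last snapshot to the first. If that change is large, one can append the reversed sequence and work with the resulting temporal graph, which has $\delta=\delta_0$. Directed graphs and fast temporal bases for separated modes are natural next questions.

## Appendix A: Preliminaries

We use Weyl's inequality, $\|\Lambda_t-\Lambda_{t'}\|\le\|L_t-L_{t'}\|$, and three standard facts.

**(F1) Averaging.** For a Schwartz function $v$, put $\hat v(\xi)=\int v(s)e^{\mathrm is\xi}ds$ and

$$
\Gamma^v_{H,A}(X)=\int v(s)e^{\mathrm isH}Xe^{-\mathrm isA}ds .
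$$

If $Ax=ax$ and $Hy=\nu y$, this map multiplies the entry $y^*Xx$ by $\hat v(\nu-a)$. Hence $X_\beta(H,A)$ is $2\beta$-banded, and it is real for real $A,H$. Also, $\Gamma_{H,A}^{w_\beta}$ fixes every $\beta$-banded matrix.

Scaling gives $\int|s|^n|w_\beta|\le C\beta^{-n}$ for $n=0,1,2$, and $\int|w_\beta'|\le C\beta$. Integration by parts gives

$$
\Gamma^v_{H,A}(HX-XA)=\Gamma^{\mathrm iv'}_{H,A}(X).
$$

Taking $v=w_\beta$ shows that a $\beta$-banded $X$ satisfies $\|HX-XA\|\le C\beta\|X\|$.

**(F2) Duhamel's bound.** Differentiating in $s$ gives

$$
\|e^{\mathrm isH}Xe^{-\mathrm isA}-X\|\le|s|\,\|HX-XA\|.
$$

In particular, $\|e^{\mathrm isH}-e^{\mathrm isA}\|\le|s|\,\|H-A\|$.

**(F3) Splitting.** The commutator of $K$ with $\operatorname{diag}(M_t)$ is a sum of two block shifts. Its norm is therefore at most $2\max_{t\in\mathbb Z_T}\|M_{t+1}-M_t\|$. By (F2), the derivative of $e^{-\mathrm isL_J}e^{\mathrm is\mathcal L}e^{\mathrm isK}$ has norm $\|[K,e^{\mathrm is\mathcal L}]\|\le2|s|\delta$. Thus

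$$
\|e^{\mathrm isL_J}-e^{\mathrm is\mathcal L}e^{\mathrm isK}\|\le s^2\delta .
$$

For an integer $1\le m\le T$, the *$m$-grid* consists of the points $t_j=jm$ for $0\le j<n=\lfloor T/m\rfloor$, together with $t_n=T$, which is identified with time $0$. Consecutive points are between $m$ and $2m$ apart.

## Appendix B: Theoretical Proofs

### Proof of Lemma 1

Put $h=8\beta$, and call the points of $h\mathbb Z$ cuts. Let $\sigma=(-1)^j$ on $[jh,(j+1)h)$. By dilating a fixed function, choose a smooth $2h$-periodic $f:\mathbb R\to[-1,1]$ that equals $\sigma$ at distance at least $\beta$ from the cuts. Its Fourier series and (F2) give

$$
\|f(H)-f(H')\|\le C\|H-H'\|/\beta .
$$

Define

$$
E_j=\mathbf 1_{[jh,(j+1)h)}(A),\qquad F_j=\mathbf 1_{[(j-\frac12)h,(j+\frac12)h)}(H),\qquad S=\sigma(A),
$$

$$
B=XS-f(H)X,\qquad G=f(H)+\tfrac12(BX^*+XB^*).
$$

*Step 1: $G$ commutes with every $F_j$.* If $Ax=ax$ and $Hy=\nu y$, then

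$$
y^*Bx=(\sigma(a)-f(\nu))\,y^*Xx.
$$

This vanishes unless $|a-\nu|\le\beta$ and $\nu$ is within $\beta$ of a cut. So a nonzero entry of $BX^*$ in an eigenbasis of $H$ joins two eigenvalues within $3\beta<h/2$ of the same cut. Thus $BX^*$ commutes with each $F_j$, and so does $G$.

*Step 2: construction and estimates.* On the set $\|M^*M-I\|\le1/2$, the map $\operatorname{pol}(M)=M(M^*M)^{-1/2}$ is Lipschitz with an absolute constant, by the binomial series. It takes unitary values and fixes unitaries. Put

$$
S'=\operatorname{pol}(G),\qquad M=\tfrac12(X+S'XS),\qquad Z=\operatorname{pol}(M).
$$

With $R=I-XX^*$ we have $G=XSX^*+\frac12(f(H)R+Rf(H))$, so $\|G-S\|\le C\|X-I\|$. For small $\eta_0$, it follows in turn that these matrices are defined and that $\|S'-S\|$, $\|M-I\|$ and $\|Z-I\|$ are at most $C\|X-I\|$.

Each operation leading from $(f(H),X)$ to $Z$ is Lipschitz with an absolute constant and preserves real matrices. This gives the second estimate and the last assertion.

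*Step 3: $Z$ is banded.* The matrix $S'$ is a Hermitian involution that commutes with every $F_j$. Therefore

$$
E_j'=\tfrac12\big(I+(-1)^jS'\big)(F_j+F_{j+1})
$$

are mutually orthogonal projections. Since $X$ is $\beta$-banded, $XE_j=(F_j+F_{j+1})XE_j$. Hence $ME_j=E_j'XE_j$.

It follows that $M^*M$ commutes with each $E_j$. So $Z$ maps the range of $E_j$ into that of $E_j'\le F_j+F_{j+1}$, and its width is at most $3h/2=12\beta$. ∎

### Proof of Lemma 2

By (F1) and (F2),

$$
X_\beta(A,A)=I,\qquad \|X_\beta(H,A)-X_\beta(H',A)\|\le C\|H-H'\|/\beta. \tag{3}
$$

Part (a) follows by applying Lemma 1, with width $2\beta$, to $X_\beta(H,A)$.

For (b), let $\beta=b/50$ and $X=X_\beta(L_J,A)$. If $\|X-I\|>\eta_0$, the first bound follows from $d_b\le2$. Otherwise Lemma 1 gives a unitary $Z$ that is $24\beta$-banded from $A$ to $L_J$. Each atom of $\Phi=\Psi Z^*$ then occupies an interval of length at most $48\beta<b$, and

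$$
\|\Psi-\Phi\|=\|Z-I\|\le C\|X-I\|.
$$

The second bound follows from the first and (3). ∎

### Proof of Lemma 3

Let $m=\lfloor c_0\beta/(2\delta)\rfloor$. If $m=0$, take $U_t=V_t$, whose increments are at most $2\le C\delta/\beta$. If $m>T$, take $U_t=Z_\beta(L_t,L_0)V_0$ and apply Lemma 2(a) and Weyl's inequality.

Otherwise, let $p<p'$ be consecutive points of the $m$-grid. For $p\le t\le p'$ we have $\|L_t-L_p\|\le c_0\beta$. So $Z_t=Z_\beta(L_t,L_p)$ is defined, and $\|\Lambda_t-\Lambda_p\|\le\beta$. The unitary

$$
W=V_p^\top Z_{p'}^*V_{p'}
$$

is $24\beta$-banded from $\Lambda_{p'}$ to $\Lambda_p$. As both are diagonal, $W$ is $\kappa$-banded from $\Lambda_p$ to itself, where $\kappa=25\beta$.

Write $P(\xi)=\mathbf 1_{(-\infty,\xi)}(\Lambda_p)$. Since $W$ and $W^*$ are banded,

$$
P(\xi-\kappa)\le WP(\xi)W^*\le P(\xi+\kappa).
$$

Thus $WP(\xi)W^*-P(\xi-\kappa)$ and $P(\xi)-P(\xi-\kappa)$ are projections of equal rank inside the range of $P(\xi+\kappa)-P(\xi-\kappa)$. As $\xi$ runs over $2\kappa\mathbb Z$, these ranges decompose $\mathbb C^N$ orthogonally.

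Choosing a unitary on each range gives a block-diagonal $W_1$ with $W_1P(\xi)W_1^*=WP(\xi)W^*$ for all $\xi\in2\kappa\mathbb Z$. Then $W_2=W_1^*W$ commutes with all these $P(\xi)$. Each of $W_1,W_2$ is therefore block diagonal for a partition of the spectrum into intervals of length $2\kappa$.

Write $W_r=e^{\mathrm i\Theta_r}$, where $\Theta_r$ is Hermitian, has the same blocks, and satisfies $\|\Theta_r\|\le\pi$. Define

$$
U_t=Z_tV_p\,e^{\mathrm is\Theta_1}e^{\mathrm is\Theta_2},\qquad s=\frac{t-p}{p'-p}.
$$

Then $U_p=V_p$ and $U_{p'}=V_{p'}$, so the pieces agree around the whole ring. The increments are at most $C\delta/\beta+2\pi/m\le C\delta/\beta$. The width from $\Lambda_p$ to $L_t$ is at most $24\beta+4\kappa=124\beta$. Replacing $\Lambda_p$ by $\Lambda_t$ adds at most $\beta$. ∎

### Proof of Theorem 1

Let $\Sigma_t$ be a diagonal sign matrix for which $V_t^\top V_{t+1}\Sigma_t$ has nonnegative diagonal, with $\Sigma_t=I$ for $t\le T-2$. We claim that

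$$
\|V_{t+1}\Sigma_t-V_t\|\le C\|L_{t+1}-L_t\|/g\qquad(t\in\mathbb Z_T). \tag{4}
$$

The left side is at most $2$, so we may assume that $\varepsilon=\|L_{t+1}-L_t\|$ is at most $cg$ for a small $c$. Take $\beta=g/50$. The real unitary $Z=Z_\beta(L_{t+1},L_t)$ satisfies $\|Z-I\|\le C\varepsilon/g<1$.

It sends column $l$ of $V_t$ into the spectral subspace of $L_{t+1}$ within $24\beta+\varepsilon<g$ of $\lambda_l(t+1)$. The image is therefore column $l$ of $V_{t+1}$, up to sign. Since $\|Z-I\|<1$, the sign is the one with positive inner product. Hence $ZV_t=V_{t+1}\Sigma_t$, which proves (4).

Let $\Psi_0=\Psi_T\otimes V_0^\top$. Summing (4) gives

$$
\|\Psi_D-\Psi_0\|=\max_t\|V_t-V_0\|\le CT\delta_0/g.
$$

The atoms of $\Psi_0$ are eigenvectors of $K+I_T\otimes L_0$, which is within $T\delta_0$ of $L_J$. Lemma 2(b) gives, with no assumption on $g$,

$$
d_b(\Psi_0)\le CT\delta_0/b. \tag{5}
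$$

The triangle inequality proves the first statement. For the second, take $b=\gamma$. The infimum is attained because the set of eigenbases is compact. ∎

### Proof of Remark 1

(a) An *EFT* atom $\psi$ of temporal index $1$ satisfies $\psi^\top\psi=\sum_tf_1(t)^2=0$, since $T\ge3$. So $\psi$ and $\bar\psi$ are orthonormal. A unit eigenvector $\phi$ for a simple eigenvalue of $L_J$ is real up to a phase. Hence $|\phi^*\psi|=|\phi^*\bar\psi|\le2^{-1/2}$, and $\|\psi-\phi\|^2\ge2-\sqrt2$.

(b) Let $L_t=(1+\delta\min\{t,T-t\})\,zz^\top$ with $z=(1,-1)^\top/\sqrt2$. Take the atom $\psi=f_0\otimes z$ and $s=4\pi/(T\delta)$. Then $K\psi=0$. Also $\psi^*e^{\mathrm is\mathcal L}\psi=0$, because the sum runs twice over the $(T/2)$-th roots of unity. By (F3), $|\psi^*e^{\mathrm isL_J}\psi|\le s^2\delta$.

A unit vector $\phi$ occupying an interval shorter than $b$ has $|\phi^*e^{\mathrm isL_J}\phi|\ge1-sb/2$. Hence $2\|\psi-\phi\|\ge1-sb/2-s^2\delta$, which is the claim. ∎

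### Proof of Lemma 4

If $m<4$, take $Q=I$ and $L_T'=2I$. If $m>T$, take $Q=\Psi_T$ and $L_T'=L_T$.

Otherwise, put $r_0=\lfloor m/2\rfloor\ge2$. At each point $p$ of the $m$-grid, form the pairs of times $(p+r,\,p-1-r)$ for $0\le r<r_0$. All these pairs are disjoint. Let $O$ fix unpaired times and act on pair $r$ by

$$
R(\alpha_r)=\begin{pmatrix}\cos\alpha_r&\sin\alpha_r\\-\sin\alpha_r&\cos\alpha_r\end{pmatrix},\qquad \alpha_r=\frac\pi4\Big(1-\frac r{r_0-1}\Big).
$$

Conjugating $L_T$ by $O$ leaves the term $2I$ unchanged and affects the edges as follows.

- The block $-I_2$ between pairs $r$ and $r+1$ becomes $-R(\alpha_r-\alpha_{r+1})$. This is a change of at most $C/m$.
- The edge inside pair $0$ becomes $\operatorname{diag}(-1,1)$.
- Every other edge joins times fixed by $O$ and is unchanged.

The changes of the first kind form a block tridiagonal matrix of norm at most $C/m$. So $OL_TO^\top$ is within $C/m$ of $\bigoplus_jJ_j$, where $J_j$ acts on $[t_j,t_{j+1})$ and is tridiagonal with diagonal $(1,2,\dots,2,3)$ and off-diagonal entries $-1$.

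In size $n$, the eigenvectors of this matrix are $\big(\cos(\pi(r+\frac12)(k+\frac12)/n)\big)_{0\le r<n}$ for $0\le k<n$. This is the DCT-IV basis, which can be applied by FFT (Strang, 1999).

Let $L_T'=O^\top(\bigoplus_jJ_j)O$, and let $Q$ be $O$ followed by the normalized DCT-IV on each block. The atoms of block $j$ are supported in $[t_j-r_0,t_{j+1}+r_0)$, so we may take $\tau_k=t_j$. ∎

### Proof of Theorem 2

It suffices to attain each of the bounds $CT\delta/b$, $C\delta/(gb)$ (when $g>0$) and $C\delta/b^2$. The best of the three gives (2). The better of the first and third gives the last assertion.

**Part 1.** The bound $CT\delta/b$ is (5).

**Part 2.** Let $g>0$ and $\mathcal V=\operatorname{diag}(V_t)$. The matrix $\mathcal V^\top L_J\mathcal V$ has diagonal blocks $2I+\Lambda_t$ and blocks $-V_t^\top V_{t+1}$ in position $(t,t+1)$. Replace the latter blocks and their transposes by $-\Sigma_t$, and call the result $A'$. By (4), the change has norm at most $C\delta/g$.

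All blocks of $A'$ are diagonal, so $A'$ is a direct sum over $l$ of symmetric $T\times T$ matrices. Let $Q_l$ diagonalize the $l$-th summand. The atoms of the resulting two-stage transform are eigenvectors of $\mathcal VA'\mathcal V^\top$. Lemma 2(b) gives the bound $C\delta/(gb)$.

**Part 3.** Set $\beta=b/6400$. If $\delta>\beta$, the bound $C\delta/b^2$ holds for every transform, because $b\le1$ and $d_b\le2$.

Otherwise, take $\mathcal U=\operatorname{diag}(U_t)$ from Lemma 3, and take $Q$ from Lemma 4 with $m=\lfloor\beta/\delta\rfloor$. Put

$$
\Psi=(Q\otimes I_N)\,\mathcal U^*,\qquad K'=L_T'\otimes I_N.
$$

Define a Hermitian matrix $D$ by $D(q_k\otimes e_l)=\lambda_l(\tau_k)\,q_k\otimes e_l$, where $e_l$ is the standard basis. Then $D$ commutes with $K'$, and the atoms of $\Psi$ are eigenvectors of

$$
A=\mathcal U(K'+D)\,\mathcal U^*.
$$

On the support of $q_k$ we have $|\lambda_l(t)-\lambda_l(\tau_k)|\le3m\delta\le3\beta$. Together with Lemmas 3 and 4 and the commutator bound in (F3), this gives

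$$
\mathcal U\text{ is }128\beta\text{-banded from }D\text{ to }\mathcal L,\qquad \|K\mathcal U-\mathcal UK'\|\le C\delta/\beta . \tag{6}
$$

Now $e^{\mathrm isL_J}e^{-\mathrm isA}=e^{\mathrm isL_J}\mathcal Ue^{-\mathrm isK'}e^{-\mathrm isD}\mathcal U^*$. Use (F3) to replace $e^{\mathrm isL_J}$ by $e^{\mathrm is\mathcal L}e^{\mathrm isK}$. Then use (F2) and (6) to replace $e^{\mathrm isK}\mathcal Ue^{-\mathrm isK'}$ by $\mathcal U$. We obtain

$$
\big\|e^{\mathrm isL_J}e^{-\mathrm isA}-e^{\mathrm is\mathcal L}\,\mathcal Ue^{-\mathrm isD}\,\mathcal U^*\big\|\le s^2\delta+C|s|\delta/\beta .
$$

Integrate against $w_{b/50}=w_{128\beta}$. By (F1) and (6), the second matrix integrates to exactly $\mathcal U\mathcal U^*=I$. Hence $\|X_{b/50}(L_J,A)-I\|\le C\delta/b^2$, and Lemma 2(b) completes the proof. ∎

### Proof of Theorem 3

We use an oscillation that couples two vertex modes. It calls for corrections of opposite signs at two temporal frequencies, whereas the vertex stage must apply the same correction at both.

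Let $M\ge1$ be a large absolute constant, to be fixed at the end. The constants $C$ below do not depend on $M$. Set $c_1=1/(2M+4)$.

*Step 1: the graphs.* Let $q$ be the least positive integer with

$$
2\sin(\pi q/T)\ge g+(M+2)b.
$$

The right side is at most $3/2<\sqrt3\le2\sin(\pi\lfloor T/2\rfloor/T)$, so $q\le T/2$. Put $\omega=2\pi q/T$. Minimality and $\sin x\ge2x/\pi$ on $[0,\pi/2]$ give

$$
\omega\le CM(b+g+1/T). \tag{7}
$$

Let

$$
m_k=\mu_{k+q}-\mu_k=4\sin(\omega/2)\sin(2\pi k/T+\omega/2),\qquad m_*=\max_km_k .
$$

Some angle $2\pi k/T+\omega/2$ lies within $\pi/3$ of $\pi/2$ modulo $2\pi$, so $m_*\ge2\sin(\omega/2)$. Also $m_{-k-q}=-m_k$. Set

$$
a=m_*-2b\in[g+Mb,\,4],\qquad \varepsilon=\min\{\delta/\omega,\ b/M\}.
$$

Take a real orthonormal basis $z_0,z_1,z_2$ of $\mathbb R^3$ with $z_0$ constant, and define

$$
L^0=20\,z_1z_1^\top+(20+a)z_2z_2^\top,\qquad L_t=L^0+\varepsilon\cos(\omega t)\,(z_1z_2^\top+z_2z_1^\top).
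$$

The rows of $L_t$ sum to zero, and its off-diagonal entries are at most $-20/3+5<0$. So $L_t$ is the Laplacian of a positively weighted triangle. Its eigenvalues are $0$ and $20+a/2\pm(a^2/4+\varepsilon^2\cos^2\omega t)^{1/2}$, so its gap is at least $a\ge g$. Its cyclic change per step is at most $\varepsilon\omega\le\delta$.

Write $H=L_J=H_0+E$ with $H_0=K+I_T\otimes L^0$. Then $\|E\|\le\varepsilon$ and $\|H\|\le29$.

*Step 2: a nearly banded projection.* Let $\Psi$ be two-stage, let $\Phi$ be exact at resolution $b$, and put $d=\|\Psi-\Phi\|$. We may assume $d\le1/M$, since otherwise the conclusion holds.

Choose a mode $l$ whose columns $u_t=U_te_l$ satisfy $|z_1^\top u_0|\ge3^{-1/2}$. The projection onto the span of the atoms of this mode is $P=\operatorname{diag}(P_t)$, where $P_t=u_tu_t^*$. Let $P'$ project onto the corresponding atoms of $\Phi$.

Then $\|P-P'\|\le2d$, and $P'$ is $b$-banded from $H$ to itself. By (F1) and $\varepsilon\le b$, both $[H,P']$ and $[H_0,P']$ have norm at most $Cb$. Consequently,

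$$
\|[H,P]\|\le C/M,\qquad \|e^{\mathrm isH_0}Pe^{-\mathrm isH_0}-P\|\le4d+C|s|b. \tag{8}
$$

*Step 3: $P$ is close to $P^0=I_T\otimes z_1z_1^\top$.* Fix $i\ne j$, and let $\theta$ be the eigenvalue of $L^0$ at $z_i$ minus that at $z_j$. Then $|\theta|\ge a\ge Mb$. The $(z_i,z_j)$ entry of block $(t,t)$ of $e^{\mathrm isH_0}Pe^{-\mathrm isH_0}$ is

$$
e^{\mathrm is\theta}\sum_r\big|(e^{\mathrm isL_T})_{tr}\big|^2\,z_i^\top P_rz_j .
$$

Since $L_T$ is real, the sum is even in $s$. The entries at $s=\pm\pi/(2\theta)$ therefore add to zero. By (8), each is within $C/M$ of $z_i^\top P_tz_j$. Hence $|z_i^\top P_tz_j|\le C/M$.

In the basis $z_0,z_1,z_2$, the vector $u_t$ has a coordinate $j(t)$ of modulus at least $3^{-1/2}$, and we take $j(0)=1$. Its other coordinates have modulus at most $C/M$, so

$$
\|P_t-z_{j(t)}z_{j(t)}^\top\|\le C/M.
$$

Block $(t,t+1)$ of $[H,P]$ is $P_t-P_{t+1}$. For large $M$, (8) therefore forces $j(t)=1$ for all $t$. Thus $Y=P-P^0$ is block diagonal and $\|Y\|\le C/M$.

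*Step 4: two incompatible requirements.* The vectors $x_k=f_{k+q}\otimes z_1$ and $y_k=f_k\otimes z_2$ are eigenvectors of $H_0$, with eigenvalue difference $\Delta_k=m_k-a$. We have

$$
x_k^*Yy_k=\frac1T\sum_te^{-\mathrm i\omega t}z_1^\top P_tz_2=:\zeta,
$$

$$
x_k^*[E,P^0]y_k=-\frac\varepsilon T\sum_te^{-\mathrm i\omega t}\cos\omega t=:-\varepsilon' .
$$

Neither quantity depends on $k$, and $\varepsilon'\in\{\varepsilon/2,\varepsilon\}$.

Suppose $\Delta=\Delta_k$ satisfies $|\Delta|\ge2b$. Put $v(s)=e^{-\mathrm is\Delta}w_{b/2}(s)$ and $\tilde v=\mathrm iv'$. Then $\hat v(\Delta)=1$ and $\hat v=0$ on $[-b,b]$. The transform of $\tilde v$ is $\xi\hat v(\xi)$, and

$$
\int|\tilde v|\le C|\Delta|,\qquad\int|s\tilde v|\le C|\Delta|/b,\qquad\int|sv|\le C/b .
$$

Write $\Gamma_H$ for $\Gamma_{H,H}$. By (F1), $\Gamma_H^{\tilde v}(P')=0$. Since $[H_0,P^0]=0$, (F1) also gives $\Gamma_H^{\tilde v}(P^0)=\Gamma^v_H([E,P^0])$. Therefore

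$$
\big\|\Gamma_H^{\tilde v}(Y)+\Gamma^v_H([E,P^0])\big\|=\big\|\Gamma_H^{\tilde v}(P-P')\big\|\le C|\Delta|d .
$$

By (F2), replacing $H$ by $H_0$ on the left changes it by at most

$$
C|\Delta|\,\frac{\varepsilon\|Y\|}b+C\frac{\varepsilon^2}b\le C|\Delta|\,\frac{\varepsilon}{Mb}.
$$

After this replacement, the entry between $x_k$ and $y_k$ is $\Delta\zeta-\varepsilon'$. Dividing by $|\Delta|$ yields

$$
\left|\zeta-\frac{\varepsilon'}{\Delta_k}\right|\le C\left(d+\frac\varepsilon{Mb}\right). \tag{9}
$$

One index $k$ has $\Delta_k=m_*-a=2b$. Another has $\Delta_k=-m_*-a\le-2b$. The two values of $\varepsilon'/\Delta_k$ differ by at least $\varepsilon/(4b)$, so (9) gives

$$
\frac\varepsilon{4b}\le C\left(d+\frac\varepsilon{Mb}\right).
$$

Fix $M\ge8C$, large enough also for Step 3. Then $d\ge\varepsilon/(8Cb)$. The definition of $\varepsilon$ and (7) finish the proof. ∎

## Appendix C: Properties of the Transform

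**Property 1 (Filtering).** *Let $\Phi$ be exact at resolution $b$, and let $\nu_i$ be an eigenvalue of $L_J$ that occurs in its $i$-th atom. Let $h$ be bounded, with $|h(x)-h(y)|\le\rho$ whenever $|x-y|\le b$. Then every unitary $\Psi$ satisfies*

$$
\|\Psi^*\operatorname{diag}(h(\nu_i))\Psi-h(L_J)\|\le2\|h\|_\infty\|\Psi-\Phi\|+4\rho .
$$

*Proof.* Replacing $\Psi$ by $\Phi$ costs the first term. It remains to bound $\|h(A)-h(L_J)\|$ for $A=\Phi^*\operatorname{diag}(\nu_i)\Phi$.

Let $E_j$ and $F_j$ be the spectral projections of $A$ and $L_J$ on $[jb,(j+1)b)$. Then $F_iE_j=0$ for $|i-j|\ge2$. Replacing $h$ by $h(jb)$ on each interval costs at most $2\rho$. The remaining difference is

$$
\sum_\pm\sum_j\big(h((j\pm1)b)-h(jb)\big)F_{j\pm1}E_j .
$$

In each inner sum, the terms have mutually orthogonal initial spaces and mutually orthogonal ranges. Each inner sum therefore has norm at most $\rho$. ∎

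**Property 2 (Uniform approximate diagonalization).** *If $\delta\le1$, there are a two-stage transform $\Psi$, with the asymptotic cost of EFT, and a real diagonal matrix $\Omega$ such that $\|\Psi L_J\Psi^*-\Omega\|\le C\sqrt\delta$.*

*Proof.* Run the construction in Part 3 of the proof of Theorem 2 with $\beta=\sqrt\delta\ge\delta$, and put $\Omega=\Psi A\Psi^*$. By (6) and (F1),

$$
\|L_J-A\|\le\|K\mathcal U-\mathcal UK'\|+\|\mathcal L\,\mathcal U-\mathcal UD\|\le C\delta/\beta+C\beta\le C\sqrt\delta .\qquad∎
$$
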